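# Worst-case volume of log-determinant probabilistic reachable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic reachable sets can be computed as sublevel sets of sums of squares of degree $2d$, with the log-determinant of the inverse Gram matrix standing in for volume. We determine the worst-case cost of this substitution for state distributions with a smooth positive density on the unit ball of $\mathbb R^n$. The risk level is fixed, and constants depend only on it, $n$ and $d$. Suppose that a sublevel set of the same degree and of volume at most $v\le1$ satisfies the chance constraint. If $n=1$, $d=1$ or $n=d=2$, the worst-case volume returned is $\Theta(v^{1/L})$, where $L=\binom{n+d}{n+1}$. In every other case it is $\Theta(1)$, however small $v$ is. A guarantee vanishing with $v$ thus exists exactly when all nonnegative polynomials of degree $2d$ are sums of squares. Against a benchmark of degree $2b\le2d$, such a guarantee holds whenever $d\ge2b-1$, and for $n\ge20b^4$ only then. For $b\ge2$, no fixed degree gives a bounded approximation ratio. The lower bounds persist for sufficiently accurate sample approximations.

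**Keywords:** Probabilistic reachable sets, chance constraints, sums of squares, determinant maximization, lower bounds.

## 1 Introduction

A probabilistic reachable set contains the future state of an uncertain system with a prescribed probability. Its usefulness depends on its size, since excess volume can exclude safe maneuvers or conceal anomalies. Polynomial sublevel sets suit this purpose because they can follow curved and multimodal distributions [1, 2]. Their volume, however, is difficult to minimize directly.

Several methods address this difficulty. For homogeneous polynomials, the volume is a convex function of the coefficients [3]. For general polynomials, an integral surrogate was proposed in [2]. Magnani, Lall and Boyd [4] maximize the determinant of a Gram matrix of the Hessian. Ahmadi, Hall, Makadia and Sindhwani [5] use a Gram matrix of the polynomial itself. They note that this objective is exact for ellipsoids, and support it in higher degree by a geometric interpretation and by experiments.

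Shen, Wang, Hashimoto, Wu and Gros [1] combine the latter objective with a chance constraint for systems with contextual uncertainties. They estimate a conditional density, resample trajectories, and study convergence to the log-determinant optimum, which they call a minimal reachable polynomial sublevel set. Their results concern the surrogate objective and the feasibility of its solutions. To our knowledge, no earlier work determines how the volume of this optimum compares with the smallest feasible volume beyond the quadratic case.

This paper determines how far such convergence results can be strengthened into volume guarantees, for distributions supported in a given ball. We first reduce the worst-case volume, up to constants, to an extremal problem for Vandermonde determinants (Theorem 1). We solve this problem in every dimension and degree when the benchmark has the same degree as the computed set (Theorem 2). The answer follows Hilbert's classification of nonnegative polynomials [6]: there is a sharp power law in Hilbert's three cases, and no vanishing bound in any other. We then show that almost doubling the degree restores a vanishing bound, and that the threshold is exact in high dimension (Theorem 3). Finally, we extend the lower bounds to accurate sample approximations (Theorem 4).

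Several ingredients are known. The comparison of optimal Gram determinants with Vandermonde determinants is standard in optimal design [7]. Bounds on measure by determinants belong to Gressman's theory of nonconcentration inequalities [8], and we give an elementary proof of the instance needed here. Nonnegative polynomials with ten zeros go back to Robinson and to Choi, Lam and Reznick [9]. Illmer and Netzer [10] recently associated such polynomials with general nonnegative forms that are not sums of squares, for a topological purpose. Our high-dimensional construction combines Hilbert's perturbation method, as developed in [11, 12], with the Alexander–Hirschowitz theorem [13].

## 2 Problem statement

### 2.1 System description

Following [1], consider
$$x_{j+1}=f(x_j,w_j),\qquad w_j\sim p^{\mathsf c}(\,\cdot\mid\xi_j),$$
where $x_j\in\mathbb R^n$ and the context $\xi_j$ consists of the state and an environment variable. Fix a horizon $k\ge1$, an initial state and an environment sequence. The reachable set problem depends on these data only through the conditional law $\mu$ of $x_k$.

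Let $\mathcal B$ be the closed unit ball. Let $\mathscr M$ be the class of laws on $\mathcal B$ whose density is smooth and positive on $\mathcal B$. Every such density $p$ occurs at every horizon: take $f(x,w)=x+w$ and $p^{\mathsf c}(w\mid\xi)=p(x+w)$. The Lebesgue volume of a set $S$ is denoted by $|S|$.

### 2.2 Problem formulation

Let $e(x)$ be the vector of the $D=\binom{n+d}{n}$ monomials of degree at most $d$. For $M\succeq0$, put
$$q_M(x)=e(x)^\top Me(x),\qquad \mathcal V(M)=\{x\in\mathbb R^n:q_M(x)\le1\}.$$
We call $\mathcal V(M)$ a *set of order $d$*. Every set of lower order is also a set of order $d$.

For a risk level $\alpha\in(0,1)$, the problem of [1], with no further restriction on the Gram matrix, is
$$\min_{M\succ0}\ \log\det M^{-1}\quad\text{s.t.}\quad\mu(\mathcal V(M))\ge1-\alpha.\tag{$\mathcal P_d(\mu)$}$$

A minimizer exists for every $\mu\in\mathscr M$. Indeed, the feasible positive semidefinite matrices form a closed set containing a small multiple of the identity. This set is bounded, since otherwise a normalized limit would give a nonzero polynomial vanishing with probability at least $1-\alpha$.

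Fix a benchmark order $b$ with $1\le b\le d$. For $0<v\le1$, let $\mathscr M_b(v)$ consist of the laws in $\mathscr M$ under which some set of order $b$ and volume at most $v$ has probability at least $1-\alpha$. Define
$$\Phi_{b,d}(v)=\sup\{|\mathcal V(M)|:\mu\in\mathscr M_b(v),\ M\text{ solves }\mathcal P_d(\mu)\}.$$

Throughout, $c$ and $C$ denote positive constants depending only on $n,b,d,\alpha$. They may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.3 The open issue and the goals of the paper

The function $\Phi_{b,d}$ measures the loss that remains when the conditional density is known and the optimization is exact. A bounded approximation ratio means that $\Phi_{b,d}(v)\le Cv$. A much weaker requirement is that $\Phi_{b,d}(v)\to0$ as $v\to0$, which we call a *vanishing guarantee*. Our goals are

- to determine $\Phi_{d,d}$ up to constants for all $n$ and $d$;
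- to find how large $d$ must be for a vanishing guarantee against order $b$ in all dimensions;
- to show that the lower bounds also apply to the resampled problem.

## 3 The volume bounds

### 3.1 Reduction to Vandermonde determinants

For a bounded set $S$, define
$$\Delta(S)=\sup_{y_1,\dots,y_D\in S}\bigl|\det[e(y_1)\ \cdots\ e(y_D)]\bigr|,\qquad\Delta(\emptyset)=0.$$
We use two sums over multi-indices $\beta\in\mathbb N^n$:
$$L=\sum_{|\beta|\le d}\beta_1=\binom{n+d}{n+1},\qquad K=\sum_{|\beta|\le d}\Bigl\lfloor\frac{\beta_1}{b}\Bigr\rfloor.$$
Note that $K\le L/b$, and that $K=1$ when $b=d$. Translations preserve $\Delta$, and dilation by $r$ multiplies it by $r^{nL}$.

**Lemma 1.** *For every $M\succ0$,*
$$\Delta(\mathcal V(M))\le(\det M)^{-1/2},\tag{1}$$
$$|\mathcal V(M)|\le(4L)^n(\det M)^{-1/(2L)}.\tag{2}$$
*For every compact set $S$ with nonempty interior, there is $M_S\succ0$ such that*
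$$S\subseteq\mathcal V(M_S),\qquad(\det M_S)^{-1/2}=D^{D/2}\Delta(S).\tag{3}$$

**Proof.** See Appendix A. ∎

By (1) and (3), the objective measures the size of a set by $\Delta$. It can therefore overlook a set that has small volume but large $\Delta$. To quantify this, put
$$\Gamma_{b,d}(v)=\sup\{\Delta(\operatorname{int}(\mathcal V\cap\mathcal B)):\mathcal V\text{ has order }b,\ |\mathcal V|\le v\}.$$

**Theorem 1.** *For all $n\ge1$, $1\le b\le d$ and $\alpha\in(0,1)$,*
$$\Phi_{b,d}(v)\asymp\Gamma_{b,d}(v)^{1/L},\qquad0<v\le1.$$

**Proof.** See Appendix B. ∎

The risk level thus affects only the constants.

### 3.2 Sharp bounds for equal degrees

We call $(n,d)$ a *Hilbert pair* if $n=1$, $d=1$ or $n=d=2$. By [6], these are exactly the pairs for which every nonnegative polynomial of degree at most $2d$ in $n$ variables is a sum of squares (SoS).

A *witness for $(n,b,d)$* is a nonzero polynomial $P$ on $\mathbb R^n$, of degree at most $2b$, such that

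- $P\ge0$, and $P+A$ is SoS for some constant $A\ge0$;
- no nonzero polynomial of degree at most $d$ vanishes at all real zeros of $P$.

**Lemma 2.** *Let $1\le b\le d$ and $0<v\le1$.*

*(a) $\Gamma_{b,d}(v)\ge cv^K$.*

*(b) If a witness for $(n,b,d)$ exists, then $\Gamma_{b,d}(v)\ge c$.*

*(c) If $d\ge2b-1$, then $\Gamma_{b,d}(v)\le Cv^{1/n}$.*

*(d) If $(n,d)$ is a Hilbert pair, then $\Gamma_{d,d}(v)\le Cv$.*

**Proof.** See Appendix C. ∎

**Lemma 3.** *A witness for $(n,b,d)$ exists in each of the following cases:*

*(a) $b=d$, and $(n,d)$ is not a Hilbert pair;*

*(b) $b\le d\le2b-2$ and $n\ge20b^4$.*

**Proof.** See Appendix D. ∎

We can now state the main result.

**Theorem 2.** *For all $n,d\ge1$, $\alpha\in(0,1)$ and $0<v\le1$,*
$$\Phi_{d,d}(v)\asymp\begin{cases}v,&d=1,\\ v^{2/(d(d+1))},&n=1,\\ v^{1/4},&n=d=2,\\ 1,&\text{otherwise.}\end{cases}$$

**Proof.** For a Hilbert pair, Lemma 2(a) and (d) give $\Gamma_{d,d}(v)\asymp v$. For any other pair, Lemmas 2(b) and 3(a) give $c\le\Gamma_{d,d}(v)\le\Delta(\mathcal B)$. Apply Theorem 1. ∎

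Outside Hilbert's cases, the log-determinant optimum can therefore have volume bounded away from zero while the same problem has feasible sets of arbitrarily small volume.

### 3.3 Raising the degree

A natural remedy is to solve the problem at a higher order than the benchmark. The next theorem describes what this can achieve.

**Theorem 3.** *Let $2\le b\le d$, $\alpha\in(0,1)$ and $0<v\le1$.*

*(a) For every $n$, $\Phi_{b,d}(v)\ge cv^{K/L}\ge cv^{1/b}$. In particular, the approximation ratio is unbounded.*

*(b) If $d\ge2b-1$, then $\Phi_{b,d}(v)\le Cv^{1/(nL)}$ for every $n$.*

*(c) If $d\le2b-2$ and $n\ge20b^4$, then $\Phi_{b,d}(v)\ge c$. For $b=2$, it suffices that $n\ge3$.*

**Proof.** Combine Theorem 1 with Lemma 2(a) for (a), with Lemma 2(c) for (b), and with Lemmas 2(b) and 3 for (c). ∎

Hence $2b-1$ is the smallest order $d\ge b$ that has a vanishing guarantee against order $b$ in every dimension.

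### 3.4 Lower bounds with finite samples

The resampled problem in [1] is $\mathcal P_d(\nu)$, where $\nu$ is the empirical law of the predicted scenarios. The lower bounds tolerate both this change of law and inexact optimization.

**Theorem 4.** *Let $1\le b\le d$, $\alpha\in(0,1)$ and $\tau=\alpha(1-\alpha)/(4D)$. For every $v\in(0,1]$, there is $\mu\in\mathscr M_b(v)$ with the following property. If a probability measure $\nu$ satisfies*
$$\sup_{M\succ0}|\nu(\mathcal V(M))-\mu(\mathcal V(M))|\le\tau,\tag{4}$$
*then*

*(a) $\mathcal P_d(\nu)$ has a feasible matrix whose sublevel set has volume at most $v$;*

*(b) every feasible $M$ whose objective is within $1$ of the optimal value of $\mathcal P_d(\nu)$ satisfies $|\mathcal V(M)|\ge c\,\Phi_{b,d}(v)$.*

**Proof.** See Appendix B. ∎

**Remark 1.** The left side of (4) is the error studied in [1, Theorem 1], here taken over all Gram matrices. Sets of order $d$ have VC dimension at most $\binom{n+2d}{n}$. Suppose that the scenarios are drawn independently from an estimated law within total variation distance $\tau/2$ of $\mu$. By the Vapnik–Chervonenkis inequality, (4) then holds with any prescribed confidence below one, for a number of scenarios independent of $v$.

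## 4 Example

### 4.1 Description

Take $n=3$ and $d=2$, and write
$$r^2=x^2+y^2+z^2,\qquad s=x^2y^2+y^2z^2+z^2x^2.$$
Let $Z$ consist of the six points $(\pm1,0,0)$, $(0,\pm1,0)$, $(0,0,\pm1)$ and the four points $\epsilon/3$ with $\epsilon\in\{\pm1\}^3$ and $\epsilon_1\epsilon_2\epsilon_3=1$.

The quadratic Lagrange polynomials of $Z$ are
$$\tfrac38(1-r^2)+\tfrac94(\epsilon_1yz+\epsilon_2zx+\epsilon_3xy),\qquad\tfrac12\bigl[x^2-\tfrac16(1-r^2)\pm(x-3yz)\bigr],\tag{5}$$
together with the cyclic permutations of the second expression. Since $D=10$, no nonzero quadratic vanishes on $Z$.

The polynomial
$$P=(r^2-1)^2+60s-72xyz\tag{6}$$
vanishes on $Z$. It is a ten-zero quartic of the classical kind studied in [9]. To see that $P\ge0$, put $u=\sqrt3\,r$. The inequality $s\ge u|xyz|$ gives
$$P\ge(u^2/3-1)^2+(60u-72)|xyz|,$$
which is nonnegative for $u\ge6/5$. For $u<6/5$, the bound $|xyz|\le u^3/27$ gives
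$$P\ge\tfrac13(u-1)^2(7u^2+6u+3)\ge0.$$
Finally,
$$1+\tfrac{25}{96}P=\frac{(5r^2-11)^2+60\left[(5xy-z)^2+(5yz-x)^2+(5zx-y)^2\right]}{96}.\tag{7}$$
Thus $P$ is a witness for $(3,2,2)$.

### 4.2 Results and discussion

Suppose that the scenarios are the ten points of $Z$ and that $\alpha<1/10$, so that all of them must be covered. The polynomial (7) covers them with a set of order $2$ and volume zero.

By Hadamard's inequality in the Lagrange basis, the unique log-determinant solution is the sum of the squares of the ten polynomials (5):
$$q=\frac{29-42r^2+61r^4}{48}+\frac{95}{4}s-9xyz\ \le\ \frac{29-42r^2+441r^4}{48}+\sqrt3\,r^3.$$
The right side is convex in $r^2$, and is below $1$ at $r^2=0$ and $r^2=1/5$. The returned set therefore contains the ball of radius $5^{-1/2}$ and has volume greater than $0.37$.

The quadrotor study in [1] uses $d=2$. At this order, Theorem 2 gives the sharp exponent $1/4$ for a planar position, and no vanishing guarantee for a four-dimensional state. By Theorem 3, taking $d=3$ restores a vanishing guarantee against order $2$. These are worst-case statements and do not assess that particular simulation.

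## 5 Conclusions

For smooth positive densities on a ball, we have determined the worst-case volume of log-determinant reachable sets against benchmarks of the same degree, up to constants. A vanishing guarantee exists exactly in Hilbert's cases, and a bounded ratio exists only for ellipsoids. Better density estimation or more scenarios cannot remove this loss. Raising the order from $b$ to $2b-1$ restores a vanishing guarantee, and no smaller increase does so in high dimension.

The hard distributions depend on $v$ and $d$, so the results do not describe a fixed distribution as $d\to\infty$. We have also not determined the exact exponent for $d>b$, or the degree threshold for $b\ge3$ and $2\le n<20b^4$.

## Appendix A. Proof of Lemma 1

Write $E=[e(y_1)\ \cdots\ e(y_D)]$. If all $y_i$ lie in $\mathcal V(M)$, the columns of $M^{1/2}E$ have norm at most one. Hadamard's inequality gives (1).

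For (3), choose $y_i\in S$ maximizing $|\det E|$. The maximum is positive because $S$ has interior. By Cramer's rule, each entry of $E^{-1}e(x)$ has absolute value at most one for $x\in S$. Take $M_S=(DEE^\top)^{-1}$.

We prove (2) in three steps.

*Rearrangement.* Starting from $\mathcal V(M)$, replace every section parallel to the $n$th axis by an interval $(0,l)$ of the same length. Repeat this for the axes $n-1,\dots,1$. By Fubini's theorem, the resulting Borel set $R\subset(0,\infty)^n$ has volume $|\mathcal V(M)|$.

Let $a\in R$. Undoing the rearrangements, we can choose $x_1$ freely from a set of length greater than $a_1$, then $x_2$ freely from a set of length greater than $a_2$, and so on, and always end with $x\in\mathcal V(M)$.

*Monic polynomials.* Order the monomials lexicographically, comparing the exponents of $x_n$ first, then those of $x_{n-1}$, and so on. A triangular factorization of $M$ gives
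$$q_M=\sum_{|\beta|\le d}A_\beta^{-2}p_\beta^2,\qquad\prod_\beta A_\beta=(\det M)^{-1/2}=:A,$$
where $A_\beta>0$ and $p_\beta$ has leading term $x^\beta$.

Fix $\beta$. Put $p^{(n)}=p_\beta$, and let $p^{(j-1)}$ be the coefficient of $x_j^{\beta_j}$ in $p^{(j)}$. This is the leading coefficient in $x_j$, and $p^{(0)}=1$.

Pólya's inequality [14] states that $|\{t\in\mathbb R:|g(t)|\le h^l\}|\le4h$ for every monic $g$ of degree $l\ge1$ and every $h>0$. The successive choices above can therefore be made so that
$$|p^{(j)}(x_1,\dots,x_j)|\ge(a_j/4)^{\beta_j}\,|p^{(j-1)}(x_1,\dots,x_{j-1})|.$$
Since $|p_\beta|\le A_\beta$ on $\mathcal V(M)$, every $y\in R/4$ satisfies $y^\beta\le A_\beta$ for all $|\beta|\le d$.

*Integration.* Write $A_j$ for the constant attached to the monomial $x_j$. All factors $y^\beta/A_\beta$ are at most one on $R/4$, so
$$\frac{(y_1\cdots y_n)^L}{A}=\prod_\beta\frac{y^\beta}{A_\beta}\le\prod_{j=1}^n\frac{y_j}{A_j}.$$
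Taking $L$th roots, dividing by $y_1\cdots y_n$ and integrating gives
$$|R/4|\le A^{1/L}\prod_{j=1}^n\int_0^{A_j}\Bigl(\frac{y_j}{A_j}\Bigr)^{1/L}\frac{dy_j}{y_j}=L^nA^{1/L}.$$
This proves (2). ∎

## Appendix B. Proof of Theorems 1 and 4

*Upper bound.* Let $\mu\in\mathscr M_b(v)$, with benchmark set $\mathcal V$. Let $S$ be the closure of $\operatorname{int}(\mathcal V\cap\mathcal B)$. The boundaries of $\mathcal V$ and $\mathcal B$ have measure zero, so $\mu(S)\ge1-\alpha$ and $M_S$ is feasible. Every optimal $M$ thus has $\det M\ge\det M_S$. By (2) and (3),
$$|\mathcal V(M)|\le C\Delta(S)^{1/L}\le C\,\Gamma_{b,d}(v)^{1/L}.\tag{8}$$

*Construction of the law.* We build a law under which both a benchmark set and a ball are feasible, and the objective prefers the ball.

Small balls are sets of order $b$, so $\Gamma_{b,d}(v)>0$. Put $\delta=\Gamma_{b,d}(v)/2$. By continuity, there are a set $\mathcal V=\{q\le1\}$ of order $b$ with $|\mathcal V|\le v$, and closed balls $U_1,\dots,U_D\subset\{q<1\}\cap\operatorname{int}\mathcal B$ of positive radius, such that
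$$|\det[e(y_1)\ \cdots\ e(y_D)]|>\delta\quad\text{whenever }y_i\in U_i\text{ for all }i.\tag{9}$$
Let $z$ be the center of $U_1$, and define
$$\mathcal B'=z+r(\mathcal B-z),\qquad r^{nL}=\frac{\delta}{2D^{D/2}\Delta(\mathcal B)}<1.$$
Then $\mathcal B'\subset\mathcal B$ contains $z$ in its interior. Shrink $U_1$ so that $U_1\subset\mathcal B'$. By (3), $(\det M_{\mathcal B'})^{-1/2}=\delta/2$.

Choose smooth probability densities $\varphi_i$ supported in $U_i$, and a smooth probability density $\varphi\le2/|\mathcal B'|$ supported in $\mathcal B'$. Put $m_i=4\tau$ for $i\ge2$, and choose $m_1$ so that $\sum_im_i=1-\alpha+\tau$. Since $4D\tau\le1-\alpha$, we also have $m_1\ge4\tau$. Let $\mu\in\mathscr M$ have density
$$\sum_{i=1}^Dm_i\varphi_i+(\alpha-2\tau)\varphi+\frac{\tau}{|\mathcal B|}\quad\text{on }\mathcal B.$$
Then $\mu(\bigcup_iU_i)\ge1-\alpha+\tau$, so $\mu\in\mathscr M_b(v)$.

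*Lower bound.* Let $\nu$ satisfy (4). For small $\varepsilon>0$, the polynomial $q+\varepsilon\|e\|^2$ has a positive definite Gram matrix, and its sublevel set lies between $\bigcup_iU_i$ and $\mathcal V$. This proves Theorem 4(a).

Since $4D\tau\le\alpha$,
$$\mu(\mathcal B')\ge1-(4D-3)\tau\ge1-\alpha+\tau.$$
Thus $M_{\mathcal B'}$ is feasible for $\mathcal P_d(\nu)$. A feasible $M$ whose objective is within $1$ of the optimum therefore satisfies $(\det M)^{-1/2}\le\exp(1/2)\,\delta/2<\delta$. By (1) and (9), $\mathcal V(M)$ misses some $U_i$. Consequently,
$$1-\alpha-\tau\le\mu(\mathcal V(M))\le(1-\alpha-3\tau)+\frac{2|\mathcal V(M)|}{|\mathcal B'|}+\tau.$$
It follows that
$$|\mathcal V(M)|\ge\tfrac12\tau r^n|\mathcal B|=c\,\Gamma_{b,d}(v)^{1/L}.$$
Together with (8), this proves Theorem 4(b). The choice $\nu=\mu$ completes the proof of Theorem 1. ∎

## Appendix C. Proof of Lemma 2

**(a)** Let $t_j=j/(4b)$ and $g(t)=\prod_{j=0}^{b-1}(t-t_j)$. For $0<\varepsilon\le1$, the set
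$$\mathcal V=\{g(x_1)^2/\varepsilon^2+x_2^2+\dots+x_n^2\le1\}$$
has order $b$. Its volume is at most $C\varepsilon$, because the roots of $g$ are simple. With $\kappa=1/(8bd)$, define for $0\le i\le d$
$$s_{1,i}=t_{i\bmod b}+\kappa\varepsilon\lfloor i/b\rfloor,\qquad s_{j,i}=\kappa i\quad(j\ge2).$$
The $D$ points $z_\beta=(s_{1,\beta_1},\dots,s_{n,\beta_n})$, $|\beta|\le d$, lie in $\operatorname{int}(\mathcal V\cap\mathcal B)$.

The Newton polynomials $N_\beta=\prod_j\prod_{i<\beta_j}(x_j-s_{j,i})$ arise from the monomials by a change of basis of determinant one. Moreover, $N_\beta(z_\gamma)=0$ unless $\gamma\ge\beta$ coordinatewise. The Vandermonde determinant of the points thus has absolute value
$$\prod_\beta\prod_j\prod_{i<\beta_j}|s_{j,\beta_j}-s_{j,i}|.$$
The factors with $j=1$ and $i\equiv\beta_1\pmod b$ are at least $\kappa\varepsilon$, and there are exactly $K$ of them. All other factors are at least $\kappa$. Take $\varepsilon=cv$.

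**(b)** Fix a witness $P$. It has $D$ zeros with nonzero Vandermonde determinant, and after a dilation they lie in $\operatorname{int}\mathcal B$. The polynomial $(P+A+\varepsilon\|x\|^2)/(A+\varepsilon)$ is SoS, and its sublevel set is
$$\{P\le\varepsilon(1-\|x\|^2)\}\subseteq\mathcal B\cap\{P\le\varepsilon\}.$$
This set contains the $D$ zeros in its interior, and its volume tends to zero with $\varepsilon$.

**Preparation for (c) and (d).** Fix an inner product on the polynomials of degree at most $d$. For any orthonormal basis $p_1,\dots,p_D$, expanding the determinant gives
$$\Delta(S)\le C\prod_{i=1}^D\sup_S|p_i|.\tag{10}$$

Let $\mathcal V=\{q\le1\}$ have order $b$, with $0<|\mathcal V|\le v$. Let $G(X_0,\dots,X_n)$ be the homogenization of $q-1$ to degree $2b$. Its minimum on the unit sphere $\mathbb S^n$ is a negative number $-\eta$, attained at some $X^*$. Put
$$F=G+\eta\|X\|^{2b},\qquad\Sigma=\{X\in\mathbb S^n:F(X)\le\eta\}.$$
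Then $F\ge0$ and $F(X^*)=0$. Since $\mathcal V\ne\mathbb R^n$, we can rescale $G$ so that $\max_{\mathbb S^n}F=1>\eta$.

Central projection from the plane $X_0=1$ maps $\mathcal V$ onto $\Sigma\cap\{X_0>0\}$, with Jacobian at most one. Hence the surface measure of $\Sigma$ satisfies
$$|\Sigma|\le2v.\tag{11}$$

**(c)** Let $C_0=C_0(n,b)$ bound $\|\nabla F\|$ and $\|\nabla^2F\|$ on the ball of radius two. For $X\in\mathbb S^n$, Taylor's theorem gives
$$0\le F\bigl(X-\nabla F(X)/C_0\bigr)\le F(X)-\|\nabla F(X)\|^2/(2C_0).$$
So $\|\nabla F\|\le C\sqrt\eta$ on $\Sigma$.

By Euler's identity at a point where $F=1$, some partial derivative of $F$ has norm at least $c$. Setting $X_0=1$ and normalizing gives a polynomial $p_1$ of unit norm and degree at most $2b-1\le d$, with $|p_1|\le C\sqrt\eta$ on $\mathcal V\cap\mathcal B$. By (10), $\Delta(\mathcal V\cap\mathcal B)\le C\sqrt\eta$.

Also, $F(X)\le C_0\|X-X^*\|^2/2$ on the sphere, so $\Sigma$ contains a cap of radius $c\sqrt\eta$. By (11), $\sqrt\eta\le Cv^{1/n}$, which proves (c).

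**(d)** If $d=1$, then $\mathcal V$ is convex, and the Vandermonde determinant is, up to sign, $n!$ times the volume of an inscribed simplex. If $n=1$, then $\mathcal V$ is a union of at most $d$ intervals. Two of any $d+1$ of its points are then within distance $v$, so the Vandermonde product on $\mathcal B$ is at most $Cv$.

Let $n=b=d=2$. By Hilbert's theorem, the nonnegative ternary quartic $F$ is SoS. Diagonalizing a Gram matrix gives
$$F=\sum_{i=1}^6\sigma_i^2Q_i^2,\qquad\sigma_1\ge\dots\ge\sigma_6\ge0,\quad\sigma_1>0,$$
where the quadratic forms $Q_i$ are orthonormal for the Frobenius inner product. Put $\delta_i=\min(1,\sqrt\eta/\sigma_i)$, with $\delta_i=1$ if $\sigma_i=0$. Then $|Q_i|\le\delta_i$ on $\Sigma$, and (10) gives
$$\Delta(\mathcal V\cap\mathcal B)\le C\delta_1\delta_2.$$
By (11), it remains to prove that $|\Sigma|\ge c\delta_1\delta_2$.

For $u$ in the unit disk of the plane orthogonal to $X^*$, put $X(u)=X^*+\delta_2u/9$. If $\sigma_i>0$, then $Q_i(X^*)=0$, and hence $|Q_i(X(u))|\le\delta_2/3$. Each term of $F(X(u))$ with $i\ge2$ is therefore at most $\eta/9$. Define
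$$g(u)=3Q_1(X(u))/\delta_2,\qquad t=\delta_1/\delta_2\in(0,1].$$
If $|g(u)|\le t$, the first term is also at most $\eta/9$. Since $\|X(u)\|\ge1$, it follows that $X(u)/\|X(u)\|\in\Sigma$. Thus
$$|\Sigma|\ge c\,\delta_2^2\,\bigl|\{\|u\|\le1:|g(u)|\le t\}\bigr|.\tag{12}$$

The quadratic $g$ vanishes at zero and is bounded by one on the disk. After a rotation, separating its odd and even parts gives $g(u)=\gamma u_1+H(u)$, where $0\le\gamma\le1$ and $H$ is a quadratic form with $|H(u)|\le\|u\|^2$. There are two cases.

- If $\gamma\le\sqrt t$, then $|g|\le t$ on the disk of radius $\sqrt t/2$.
- If $\gamma>\sqrt t$, consider the square $|u_1|,|u_2|\le\gamma/4$. On it, $|H|\le\gamma^2/8$ and $|\partial_1g|\le2\gamma$. On each horizontal segment of the square, $g$ takes every value in $[-t/8,t/8]$, and so lies in this interval on a set of length at least $t/(8\gamma)$. Integrating over $u_2$ gives area at least $t/16$.

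In both cases, the area in (12) is at least $t/16$. Hence $|\Sigma|\ge c\delta_1\delta_2$. ∎

## Appendix D. Proof of Lemma 3

A witness remains a witness if $d$ is decreased. It also remains one if unused variables are added, as one sees by expanding a vanishing polynomial in those variables.

Call a polynomial of degree $2b$ *dominant* if its leading form equals $\varepsilon\sum_jx_j^{2b}$ plus an SoS, for some $\varepsilon>0$. Hurwitz [15] proved that
$$\sum_j\frac{\beta_j}{2b}X_j^{2b}-X^\beta$$
is SoS whenever $|\beta|=2b$. The same holds with $+X^\beta$: either $X^\beta$ is a square, or we can change the sign of a variable. Thus $\sum_jX_j^{2b}$ plus any sufficiently small form of degree $2b$ is SoS. This has two consequences.

- Dominance is an open condition on the coefficients.
- If $P$ is dominant, then $P+A$ is SoS for large $A$. Indeed, $\lambda^{-2b}P(\lambda x)+\varepsilon$ equals an SoS plus $\varepsilon(1+\sum_jx_j^{2b})$ plus a polynomial with coefficients $O(1/\lambda)$.

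**(a)** For $d=2$ and $n\ge3$, use (6). For $d=3$ and $n\ge2$, use Robinson's form
$$R=\sum_{\rm cyc}X_1^2(X_1^2-X_2^2)(X_1^2-X_3^2).$$
By Schur's inequality, $R\ge0$, and its ten projective zeros are $(1,\pm1,\pm1)$ and the permutations of $(1,\pm1,0)$.

No nonzero cubic form vanishes at all ten. By sign symmetry, it suffices to check $X_1X_2X_3$ and, up to permutation, $X_1(a_1X_1^2+a_2X_2^2+a_3X_3^2)$. The first is nonzero at $(1,1,1)$. For the second, vanishing gives $a_1+a_2=a_1+a_3=a_1+a_2+a_3=0$, so all $a_i$ are zero.

None of the ten zeros lies on $X_1+2X_2+4X_3=0$. Hence
$$P(x_1,x_2)=R\bigl(x_1,x_2,(1-x_1-2x_2)/4\bigr)$$
has ten zeros lying on no cubic, and its leading form is positive definite. Nonnegative binary forms are SoS, so $P$ is dominant. It is therefore a witness for $(2,3,3)$.

For $d>3$, let $g(x_1)$ have degree $d-3$, with distinct real roots avoiding the first coordinates of the ten zeros. A polynomial of degree at most $d$ vanishing on the zeros of $g^2P$ is divisible by $g$. The quotient has degree at most three and vanishes at the ten points, so it is zero.

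Since $P-x_1^2$ is dominant, $P-x_1^2+A$ is SoS for some $A$. Write
$$g^2P=g^2(P-x_1^2+A)+g^2(x_1^2-A).$$
The last term is univariate and bounded below, so it becomes SoS after adding a constant. Thus $g^2P$ is a witness for $(2,d,d)$.

**(b)** The case $b=2$ is covered by (a). Let $b\ge3$, $h=5b^4$ and $m=2h$. It suffices to construct a witness for $(2m,b,2b-2)$. We build a product set on which values and gradients can be interpolated in degree $2b$, and then move its points into general position.

Call a finite set *$a$-interpolating* if polynomials of degree at most $a$ can take arbitrary values on it. Call it *doubly $a$-interpolating* if they can take arbitrary values and gradients. Both are full-rank conditions. They therefore persist under small displacements, with locally bounded interpolation operators.

We use the following case of the Alexander–Hirschowitz theorem [13]. If $m\ge5$, $a\ge3$ and $N(m+1)\le\binom{m+a}{a}$, then the doubly $a$-interpolating $N$-tuples form a nonempty Zariski open subset of $(\mathbb R^m)^N$. In particular, they are dense.

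Say that $P$ *isolates* a finite set $Z$ if $P$ is dominant of degree $2b$, is nonnegative, has zero set $Z$, and has positive definite Hessian on $Z$. We need the following stability property, a version of the perturbation lemma in [11, 12].

> **(S)** Suppose that $P$ isolates $Z$. Let $P'$ have degree $2b$, and let $Z'$ be obtained by moving the points of $Z$. If $(P',Z')$ is sufficiently close to $(P,Z)$, and $P'$ and $\nabla P'$ vanish on $Z'$, then $P'$ isolates $Z'$.

Indeed, $P'$ is dominant and is positive outside a fixed ball. Its Hessian is positive definite on fixed small balls about the points of $Z$, each of which contains a point of $Z'$. On the remaining compact set, $P'$ is positive by continuity.

*Step 1: basic sets.* For $1\le s\le b-1$, choose $T_s\subset\mathbb R^h$ with $\binom{h+s}{s}$ points on which interpolation in degree $s$ is uniquely solvable. Let $\ell_z$, $z\in T_s$, be its Lagrange polynomials. The polynomials
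$$(x_j-z_j)\ell_z(x)\quad(z\in T_s),\qquad x_j^b-\sum_{z\in T_s}z_j^b\,\ell_z(x),\qquad1\le j\le h,\tag{13}$$
have degree at most $b$ and vanish on $T_s$.

The sum of their squares isolates $T_s$. There are no other common zeros because $\sum_z\ell_z=1$. The gradients at $z$ of the first family include all coordinate vectors, so the Hessian is positive definite. The second family gives dominance.

*Step 2: two factors.* Let $a\in\{b-1,b\}$, $a_1=\lceil a/2\rceil$ and $a_2=\lfloor a/2\rfloor$. The set $T_{a_1}\times T_{a_2}\subset\mathbb R^m$ is $a$-interpolating. Its size is at least
$$\frac{h^a}{a_1!\,a_2!}\ge\frac{m^a}{(a+1)!},$$
because $\binom a{a_1}\ge2^a/(a+1)$. Keep a subset $Y$ of $N_a=\lfloor m^a/(a+1)!\rfloor$ points.

Let $\mathcal G$ consist of the polynomials (13) for both factors and the product Lagrange polynomials of the discarded points. All have degree at most $b$, and the sum of their squares isolates $Y$.

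Since $N_a(m+1)\le\binom{m+a+1}{a+1}$, there are doubly $(a+1)$-interpolating sets $Y_a$ arbitrarily close to $Y$. They are still $a$-interpolating. Subtract from each $g\in\mathcal G$ an interpolant of degree at most $a$ of its values on $Y_a$. These corrections tend to zero as $Y_a\to Y$. By (S), for $Y_a$ close enough to $Y$, the sum $P_a$ of the squares of the corrected polynomials isolates $Y_a$.

*Step 3: the product.* The polynomial $P^0(x,x')=P_b(x)+P_{b-1}(x')$ isolates $Z^0=Y_b\times Y_{b-1}\subset\mathbb R^{2m}$. We claim that $Z^0$ is doubly $2b$-interpolating.

Fix $(y,y')\in Z^0$. Let $\ell$ and $\ell'$ be Lagrange polynomials for $y$ and $y'$, of degrees at most $b$ and $b-1$. Choose $u_j$ of degree at most $b+1$ that vanishes on $Y_b$, with gradient equal to the $j$th coordinate vector at $y$ and zero at the other points. Choose $u'_j$ of degree at most $b$ in the same way for $Y_{b-1}$.

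The products $\ell(x)\ell'(x')$ allow us to prescribe values on $Z^0$. The products $u_j(x)\ell'(x')$ and $\ell(x)u'_j(x')$ then correct each partial derivative at each point, without changing any other value or derivative. All these products have degree at most $2b$, which proves the claim.

*Step 4: general position.* The set $Z^0$ has at least $m^{2b-1}/(4\,(b+1)!\,b!)$ points. On the other hand,
$$\binom{2m+2b-2}{2b-2}\le\exp(2b^2/m)\frac{(2m)^{2b-2}}{(2b-2)!}\le\exp(2b^2/m)\frac{(2b-1)\,m^{2b-2}}{((b-1)!)^2}.$$
The number of points exceeds this bound, because
$$4\exp(2b^2/m)(2b-1)(b+1)b^2\le\tfrac{28}{3}\exp(1/45)\,b^4<10b^4=m.$$
Hence there are sets $Z$ arbitrarily close to $Z^0$ on which no nonzero polynomial of degree at most $2b-2$ vanishes.

By Step 3, we can subtract from $P^0$ a polynomial of degree at most $2b$ that matches its values and gradients on $Z$ and tends to zero as $Z\to Z^0$. By (S), for $Z$ close enough to $Z^0$, the resulting polynomial isolates $Z$. It is nonnegative and dominant, and is therefore a witness for $(20b^4,b,2b-2)$. ∎
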